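# A short proof of the oracle property of an empirical Bayes procedure for detecting variants in sequencing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variant detection from pooled sequencing data requires testing many sites at once. The main theorem of Zhao, Wang and Wei (2013) states that their empirical Bayes procedure asymptotically has the same Bayes false discovery and false nondiscovery rates as an oracle. Such results are usually obtained by proving that an estimated cutoff converges. In this paper we replace that argument with one inequality for a sorted list of numbers. The proof is self-contained, allows ties and unbounded sequencing depths, and gives the rate $p^{-1/2}$ for $p$ sites. Because the data are discrete, the published statement needs a qualification concerning ties and two boundary levels. For identically distributed sites, we prove it in every case in which it is true and show that it fails in the others.

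## 1. Introduction

In pooled next generation sequencing, the reads that carry an alternative allele at a site may come from a true variant or from sequencing error. Zhao, Wang and Wei (2013), hereafter ZWW, describe the read counts by a hierarchical binomial model and estimate its two hyperparameters by moments. Their procedure, emBayes, ranks the sites by estimated local fdr [Efron et al. (2001)] and applies the running-average rule of Sun and Cai (2007). Their main result, Theorem 2.3, is that as the number of sites grows,

$$
\widetilde{\mathit{BFDR}}=\mathit{BFDR}_{\rm OR}+o(1),\qquad
\widetilde{\mathit{BFNR}}=\mathit{BFNR}_{\rm OR}+o(1). \tag{1.1}
$$

Here the tilde refers to emBayes, and OR refers to a threshold rule that knows the hyperparameters.

The standard route to such a result has three stages [Sun and Cai (2007); see also Fu et al. (2022)]. An estimated FDR curve is shown to converge, the curve is inverted to obtain convergence of the cutoff, and the decisions near the limiting cutoff are controlled. Marandon et al. (2022) obtain rates for the same running-average rule, assuming continuous scores, Lipschitz distribution and cutoff functions, and finite VC dimension. Continuity is unavailable for read counts. Nie and Wu (2023) allow atoms by using population quantile functions and randomization, and analyze a different data-driven procedure. These works are our points of comparison; we have not seen the separate supplement containing ZWW's proof.

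In this article we compare the two procedures on the observed list of scores. We show that two cuts of a sorted list whose lower averages are both close to the nominal level also have close upper averages. It then suffices to check that each procedure uses up the nominal level. No cutoff has to converge, and no distribution function is estimated or inverted. The only probabilistic estimate in the main argument is the variance bound for an average of bounded independent variables.

Several ingredients are standard. Error rates are expressed through sorted scores as in Nie and Wu (2023, Lemma 7). Randomization at the cutoff is the Neyman–Pearson device, used for FDR by Basu et al. (2018). We recall the one-step overshoot bound for the running average from Abraham, Castillo and Gassiat (2022). Our contribution is the inequality in Theorem 2.1 and the proof built on it.

Section 2 gives the model and the theorems, and Section 3 contains a brief discussion. All proofs are in the supplementary material at the end of the article.

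## 2. Statistical models and methods

There are $p$ sites and $M$ pools of $N$ haploids each. At site $i$ in pool $j$, we observe $X_{ij}$ alternative alleles among $K_{ij}$ reads. For a known error rate $\varepsilon$, put $c=1-4\varepsilon/3$ and $r_n=\varepsilon/3+cn/N$. The model is

$$
\begin{cases}
X_{ij}\mid K_{ij},n_{ij}\sim b(K_{ij},r_{n_{ij}}),\\
n_{ij}\mid\theta_{ij}\sim b(N,\theta_{ij}),\\
\theta_{ij}\mid\mu_i\sim(1-\mu_i)\delta_0+\mu_iU(0,a),\\
P(\mu_i=1)=\pi_1=1-\pi_0,
\end{cases} \tag{2.1}
$$

where $\pi_1,a\in(0,1)$ are arbitrary. We take $N\ge2$, $K_{ij}\ge2$ and $c\ne0$, since ZWW's estimators are otherwise undefined.

Sites are independent. The depth vector $K_i=(K_{i1},\dots,K_{iM})$ is independent of the latent variables, and the pools are independent given $\mu_i$ and $K_i$. ZWW assume a common marginal distribution for the counts, so we call the case of identically distributed $K_i$ the *ZWW setting*. Our bounds also allow depths that are fixed and unequal.

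Throughout, $\alpha\in(0,1)$ is the nominal level. The letter $C$ denotes constants depending only on $M,N,\varepsilon,\pi_1,a$. They can be chosen uniformly for $(\pi_1,a)$ in a compact subset of $(0,1)^2$.

### 2.1. The oracle testing procedure

Write $b(x;K,r)$ for the binomial probability, and let $v_n(a)=a^{-1}\int_0^a b(n;N,\theta)\,d\theta>0$. The local fdr score is

$$
T_i=P(\mu_i=0\mid\text{data})=\frac{\pi_0f_{0i}}{\pi_0f_{0i}+\pi_1f_{1i}}, \tag{2.2}
$$

where

$$
f_{0i}=\prod_j b(X_{ij};K_{ij},r_0),\qquad
f_{1i}=\prod_j\sum_{n=0}^N v_n(a)\,b(X_{ij};K_{ij},r_n).
$$

The scores are independent and have mean $\pi_0$.

Let $\delta_i=1$ denote rejection of $\mu_i=0$, and let $R=\sum_i\delta_i$. BFDR and BFNR are the expected proportions of errors among the rejections and among the acceptances. Conditioning on the data and on any auxiliary randomization gives

$$
\mathit{BFDR}=E\frac{\sum_i\delta_iT_i}{R\vee1},\qquad
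\mathit{BFNR}=E\frac{\sum_i(1-\delta_i)(1-T_i)}{(p-R)\vee1}. \tag{2.3}
$$

For a rule that rejects the $k$ smallest scores, these two ratios are

$$
q_k=\frac1k\sum_{i\le k}T_{(i)},\qquad
w_k=\frac1{p-k}\sum_{i>k}(1-T_{(i)}),\qquad q_0=w_p=0 .
$$

Consider the rule that rejects when $T_i<t$, and rejects independently with probability $\rho$ when $T_i=t$. Denote its BFDR by $\phi(t,\rho)$. An *oracle* is such a rule with cutoff

$$
t(\alpha)=\sup\{t:\phi(t,0)\le\alpha\}.
$$

ZWW's oracle has $\rho=0$. Since $\phi(\alpha,0)\le\alpha$, we always have $t(\alpha)\ge\alpha$. If $\alpha\ge\pi_0$, then $t(\alpha)=\infty$ and every hypothesis is rejected.

Suppose that $\alpha<\pi_0$. The function $\phi(\cdot,0)$ is nondecreasing and left-continuous, with right limit $\phi(\cdot,1)$. Hence $\phi(t(\alpha),0)\le\alpha\le\phi(t(\alpha),1)$. As $\phi$ is a polynomial in $\rho$, some $\rho$ gives $\mathit{BFDR}_{\rm OR}=\alpha$. We call the rule with the smallest such $\rho$ the *calibrated oracle*. It equals ZWW's oracle whenever the latter attains the level $\alpha$.

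The following deterministic result is the key to the proof. Define

$$
h(x)=\frac1p\sum_i(x-T_i)_+,\qquad g(x)=(q_p-x)_+\,h(x).
$$

**Theorem 2.1.** *For any numbers $T_1,\dots,T_p\in[0,1]$ and any $k,l\in\{0,\dots,p\}$,*

$$
g(\alpha)\,|w_k-w_l|\le2|q_k-\alpha|+2|q_l-\alpha|. \tag{2.4}
$$

### 2.2. Empirical Bayes estimators

Let "ave" denote the average over all pairs $(i,j)$, with the indices suppressed. ZWW use the statistics $m_1=\operatorname{ave}(X/K-r_0)$ and

$$
m_2=\operatorname{ave}\frac{X^2-K^2r_0^2-Kr_0(1-r_0)-K(1-2r_0)m_1-2K^2r_0m_1}{c^2K(K-1)}.
$$

Their estimators are

$$
\hat a=\frac{3(Ncm_2-m_1)}{2(N-1)m_1},\qquad
\hat\pi_1=\frac{2m_1}{c\hat a}, \tag{2.5}
$$

with negative values replaced by $0.01$ and $0.001$, respectively.

Let $\hat T_i$ be (2.2) evaluated at these estimates. If the estimates are undefined or lie outside $(0,1)^2$, take any scores in $[0,1]$. This event has probability $O(p^{-1/2})$, so the convention adopted on it does not affect the results.

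**Theorem 2.2.** *Under model (2.1), the error $\eta=\max_i|\hat T_i-T_i|$ satisfies $E\eta\le Cp^{-1/2}$.*

### 2.3. The empirical Bayes testing procedure

**Definition 2.1** (emBayes).

1. Sort the scores $\hat T_i$, breaking ties by any rule that uses only the data or independent randomization.
2. Let $\hat q_k$ be the average of the first $k$ of them, with $\hat q_0=0$.
3. Reject the first $J=\max\{k:\hat q_k\le\alpha\}$ hypotheses.

Put

$$
\gamma_p=(\pi_0-\alpha)_+\,Eh(\alpha).
$$

In the ZWW setting, let $\tau$ be the essential infimum of $T_1$. We have $\tau<\pi_0$, because the counts have different means under $\mu_1=0$ and $\mu_1=1$, so that $T_1$ is not constant. In this setting $\gamma_p$ does not depend on $p$, and it is positive exactly when $\tau<\alpha<\pi_0$.

**Theorem 2.3.** *Assume model (2.1), with any $\pi_1,a\in(0,1)$.*

(a) *If $\gamma_p>0$, then for the oracle with any $\rho\in[0,1]$,*

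$$
|\widetilde{\mathit{BFDR}}-\alpha|\le\frac{C}{\gamma_p\sqrt p},
$$

$$
|\widetilde{\mathit{BFNR}}-\mathit{BFNR}_{\rm OR}|\le\frac{C}{\gamma_p^2\sqrt p}+\frac{2\,|\mathit{BFDR}_{\rm OR}-\alpha|}{\gamma_p}.
$$

*In particular, in the ZWW setting with $\tau<\alpha<\pi_0$, (1.1) holds whenever $\mathit{BFDR}_{\rm OR}\to\alpha$. For the calibrated oracle it holds with remainders $O(p^{-1/2})$.*

(b) *In the ZWW setting with $\alpha<\tau$ or $\alpha>\pi_0$, (1.1) holds for ZWW's oracle.*

If the depth distribution is unbounded, then $\tau=0$. For fixed unequal depths and $\alpha<\pi_0$, the constant $\gamma_p$ stays away from zero provided that a nonvanishing fraction of the sites have depths at which a score below $\alpha$ is possible. Both facts are proved in Section S.4.

Another natural benchmark is Definition 2.1 applied to the true scores. The proof of (a) covers that rule as the case $\eta=0$. Comparing both rules with the calibrated oracle therefore gives (1.1) for this benchmark whenever $\gamma_p$ stays away from zero.

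The next result shows that Theorem 2.3 loses nothing of the published statement that is true. It is not used in proving Theorem 2.3.

**Theorem 2.4.** *In the ZWW setting with $\rho=0$, (1.1) fails in all the remaining cases, namely:*

(i) *$\tau<\alpha<\pi_0$ and $\mathit{BFDR}_{\rm OR}\not\to\alpha$;*

(ii) *$\alpha=\tau$ or $\alpha=\pi_0$.*

*For bounded depths, (i) occurs at all but finitely many $\alpha\in(\tau,\pi_0)$.*

Case (i) arises because emBayes can split a block of tied scores, while a deterministic threshold cannot. Calibrating the oracle removes this failure.

## 3. Conclusion and discussion

The oracle property follows from two facts. Both procedures have posterior false discovery proportion close to $\alpha$, and along a sorted list that proportion controls the posterior false nondiscovery proportion. The binomial model enters Theorem 2.3(a) only through Theorem 2.2. The argument therefore applies to other two-group models with independent sites and uniformly consistent scores.

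Statement (1.1) compares emBayes with a specified threshold rule. ZWW also describe that rule, on the basis of earlier work, as minimizing BFNR among all rules with BFDR at most $\alpha$. We neither use nor claim this property. Threshold rules are optimal for the marginal error rates, but need not be optimal for expected proportions [Heller and Rosset (2021), Nie and Wu (2023)].

The coin-tossing rule of Nie and Wu shows this in the present model. Reject everything with probability $\alpha/\pi_0$, and otherwise reject nothing. This rule has BFDR $\alpha$ and BFNR $\pi_1(1-\alpha/\pi_0)$. When $\alpha<\tau$, ZWW's oracle eventually has the larger BFNR $\pi_1$.

## Supplementary material: Proofs of the theorems

If $\bar Z$ is an average of $p$ independent variables, each confined to an interval of length $L$, then

$$
E|\bar Z-E\bar Z|\le(\operatorname{Var}\bar Z)^{1/2}\le\frac{L}{2\sqrt p}. \tag{S.1}
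$$

### S.1. Proof of Theorem 2.1

We may assume $k<l$. For $k\ge1$, we have $T_{(k)}-q_k=(p/k)\,h(T_{(k)})\ge h(q_k)$. Therefore

$$
q_l-q_k=\frac1l\sum_{k<i\le l}(T_{(i)}-q_k)\ge\frac{l-k}{p}\,h(q_k).
$$

Also,

$$
|w_k-w_l|=\frac{\bigl|\sum_{k<i\le l}(1-T_{(i)}-w_l)\bigr|}{p-k}\le\frac{l-k}{p-k},
\qquad
q_p-q_k=\frac1p\sum_{i>k}(T_{(i)}-q_k)\le\frac{p-k}{p}.
$$

Together these three bounds give

$$
g(q_k)\,|w_k-w_l|\le q_l-q_k .
$$

This also holds for $k=0$, since $g(0)=0$.

On $[0,1]$, the two factors of $g$ are 1-Lipschitz, take values in $[0,1]$, and are monotone in opposite directions. Thus $g$ is 1-Lipschitz, and replacing $g(q_k)$ by $g(\alpha)$ costs at most $|q_k-\alpha|$. The triangle inequality gives (2.4). ∎

### S.2. Proof of Theorem 2.2

Let $Y=n_{ij}/N$, and define $m^*=(m_1^*,m_2^*)$ by

$$
m_1^*=cEY=\frac{c\pi_1a}{2},\qquad
m_2^*=EY^2=\frac{N-1}{N}\,\frac{\pi_1a^2}{3}+\frac{\pi_1a}{2N}.
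$$

Given $K$ and $Y$, the ratios $X/K$ and $X(X-1)/\{K(K-1)\}$ lie in $[0,1]$ and have means $r_0+cY$ and $(r_0+cY)^2$. Grouping terms by site, (S.1) gives $E|m_1-m_1^*|\le p^{-1/2}$.

The definition of $m_2$ rearranges to

$$
c^2m_2=\operatorname{ave}\left\{\frac{X(X-1)}{K(K-1)}-r_0^2-2r_0m_1+\frac{X/K-r_0-m_1}{K-1}\right\}.
$$

Replacing $m_1$ by $m_1^*$ changes the right side by at most $2|m_1-m_1^*|$. It leaves an average of bounded independent site terms, each with mean $c^2m_2^*$. So $m=(m_1,m_2)$ satisfies

$$
E\|m-m^*\|\le Cp^{-1/2}. \tag{S.2}
$$

The map (2.5) is smooth near $m^*$ and returns the true hyperparameters at $m^*$. Differentiating (2.2) gives

$$
\left|\frac{\partial T_i}{\partial\pi_1}\right|\le\frac1{\pi_0\pi_1},\qquad
\left|\frac{\partial T_i}{\partial a}\right|\le\left|\frac{\partial\log f_{1i}}{\partial a}\right|\le M\max_n\frac{|v_n'(a)|}{v_n(a)}.
$$

These bounds involve neither the counts nor the depths. Hence, for $m$ in a small fixed ball about $m^*$, the estimates lie in $(0,1)^2$ without truncation and $\eta\le C\|m-m^*\|$. Outside the ball the same inequality holds with a larger $C$, because $\eta\le1$.

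Now (S.2) proves the theorem. By Markov's inequality, it also shows that $m$ lies outside the ball with probability $O(p^{-1/2})$. The radius and the derivative bounds can be chosen uniformly over compact sets of hyperparameters. ∎

### S.3. Proof of Theorem 2.3(a)

Write $\gamma=\gamma_p\le1$. Since $|g(\alpha)-\gamma|\le|q_p-\pi_0|+|h(\alpha)-Eh(\alpha)|$, (S.1) shows that every random variable $Z\in[0,1]$ satisfies

$$
\gamma\,EZ\le E[g(\alpha)Z]+p^{-1/2}. \tag{S.3}
$$

*Step 1: emBayes uses up the level.* Sorting preserves a uniform error bound, so $|\hat T_{(i)}-T_{(i)}|\le\eta$ for all $i$. In (2.3), first replace the true scores by the estimated ones, and then replace $\hat T_{(i)}$ by $T_{(i)}$. This gives

$$
|\widetilde{\mathit{BFDR}}-Eq_J|\le2E\eta,\qquad
|\widetilde{\mathit{BFNR}}-Ew_J|\le2E\eta. \tag{S.4}
$$

If $J=p$, then $g(\alpha)\le(q_p-\alpha)_+\le\eta$. If $J<p$, then

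$$
\hat q_J\le\alpha<\hat q_{J+1}\le\hat q_J+\frac1{J+1}.
$$

In that case $\hat T_{(J+1)}>\alpha$, so $T_{(i)}>\alpha-\eta$ for $i>J$, and $g(\alpha)\le h(\alpha)\le J/p+\eta$.

In both cases, $g(\alpha)|\hat q_J-\alpha|\le\eta+1/p$. Since $|q_J-\hat q_J|\le\eta$, (S.3) and Theorem 2.2 yield

$$
\gamma\,E|q_J-\alpha|\le2E\eta+p^{-1}+p^{-1/2}\le Cp^{-1/2}. \tag{S.5}
$$

With (S.4), this proves the BFDR bound.

*Step 2: the oracle's average is concentrated.* Let $\delta_i$ be the oracle's decisions and $R$ their sum. Its error rates are $Eq_R$ and $Ew_R$. The pairs $(\delta_i,T_i)$ are independent, and $ER\ge\sum_iP(T_i<\alpha)\ge p\gamma$ because $t(\alpha)\ge\alpha$.

Put $\kappa=E\sum_i\delta_iT_i/ER\in[0,1]$. Since $R(q_R-\kappa)=\sum_i\delta_i(T_i-\kappa)$,

$$
(ER)\,|q_R-\kappa|\le\Bigl|\sum_i\delta_i(T_i-\kappa)\Bigr|+|R-ER|.
$$

Both sums on the right are centered, so (S.1) gives $E|q_R-\kappa|\le1/(\gamma\sqrt p)$. The same bound then holds for $|\kappa-Eq_R|$. Hence

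$$
E|q_R-\alpha|\le\frac{2}{\gamma\sqrt p}+|\mathit{BFDR}_{\rm OR}-\alpha|. \tag{S.6}
$$

*Step 3: compare the two cuts.* Theorem 2.1 and (S.3) give

$$
\gamma\,E|w_J-w_R|\le2E|q_J-\alpha|+2E|q_R-\alpha|+p^{-1/2}.
$$

Substituting (S.5) and (S.6), and using (S.4), proves the BFNR bound. ∎

### S.4. Sequencing depth and the proof of Theorem 2.3(b)

Fix $x>0$, and let $B=\{|X_{ij}/K_{ij}-r_0|>|c|/(2N)\}$. Then

$$
E[(x-T_i)_+\mid K_i]\ge E[(x-T_i)1_B\mid K_i]=xP(B\mid K_i)-P(B,\mu_i=0\mid K_i).
$$

The right side depends only on $K_{ij}$. By the law of large numbers, it tends to $xP(n_{ij}>0)>0$ as $K_{ij}\to\infty$. Thus the left side is bounded away from zero outside a finite set of depth vectors. It is therefore bounded away from zero over all depth vectors at which it is positive. This proves the two facts stated after Theorem 2.3. It also shows that if $\tau>0$, then the depths are bounded, $T_1$ takes finitely many values, and $P(T_1=\tau)>0$.

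Suppose that $\alpha<\tau$. Every $t>\tau$ satisfies $\phi(t,0)\ge\tau P(\min_iT_i=\tau)$, and this lower bound exceeds $\alpha$ for large $p$. So ZWW's oracle eventually rejects nothing. The emBayes procedure also rejects nothing unless $\eta\ge\tau-\alpha$, an event whose probability tends to zero.

Suppose that $\alpha>\pi_0$. The oracle rejects everything. So does emBayes with probability tending to one, since $\hat q_p\to\pi_0$ in probability.

In both cases the two procedures agree with probability tending to one, which gives (1.1). ∎

### S.5. Proof of Theorem 2.4

(i) Theorem 2.3(a) gives $\widetilde{\mathit{BFDR}}\to\alpha$, so (1.1) fails.

If the depths are bounded, there are only finitely many distinct rules $I(T_i<t)$. By the law of large numbers, the BFDR of each tends to $E(T_1\mid T_1<t)$, or to zero if the rule never rejects. All limit points of $\mathit{BFDR}_{\rm OR}$ thus lie in a finite set that does not depend on $\alpha$. This proves the last assertion of the theorem.

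(ii) We use the classical two-point argument of Le Cam. Let $P'$ be the law obtained by replacing $\pi_0$ with $\pi_0+L/\sqrt p$, where $L$ is a large constant and $p$ is sufficiently large. The likelihood ratio $dP'/dP$ depends only on the $\mu_i$ and has second moment $\{1+L^2/(p\pi_0\pi_1)\}^p$. By the Cauchy–Schwarz inequality,

$$
P'(A)\ge\tfrac12\quad\text{implies}\quad P(A)\ge\beta:=\tfrac14e^{-L^2/(\pi_0\pi_1)}. \tag{S.7}
$$

Theorem 2.2 holds under $P'$, for large $p$, with a constant independent of $L$.

Suppose that $\alpha=\tau$. Passing to $P'$ raises the log odds of every score by at least $4L/\sqrt p$. For large $p$, all true scores under $P'$ therefore exceed $\alpha+\alpha(1-\alpha)L/\sqrt p$. Theorem 2.2 and Markov's inequality give $P'(J=0)\ge1/2$ when $L$ is large. By (S.7),

$$
\widetilde{\mathit{BFDR}}\le E\hat q_J+E\eta\le\alpha(1-\beta)+o(1).
$$

On the other hand, $T_1$ takes finitely many values by Section S.4. A cutoff just above $\tau$ therefore has BFDR $\alpha P(\min_iT_i=\tau)$, which is at most $\alpha$ and tends to $\alpha$. Hence $\mathit{BFDR}_{\rm OR}\to\alpha$, and (1.1) fails.

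Suppose that $\alpha=\pi_0$. Then $E'|\hat q_p-\alpha-L/\sqrt p|\le C/\sqrt p$, so $P'(J<p)\ge1/2$ when $L$ is large. Since $f_{1i}\ge v_0(a)^Mf_{0i}$, every score satisfies $1-T_i\ge\pi_1v_0(a)^M$. By (2.3) and (S.7),

$$
\widetilde{\mathit{BFNR}}\ge\beta\,\pi_1v_0(a)^M>0,
$$

whereas $\mathit{BFNR}_{\rm OR}=0$. Again (1.1) fails. ∎
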